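\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A converse passivity theorem for nonlinear output agreement with linear dynamic couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incrementally passive systems reach output agreement on any graph when they are joined by passive dynamic couplings that can supply the steady-state input. This paper proves a converse. We consider smooth nonlinear systems that become contracting under proportional output feedback, subject to input disturbances and output references. We require only that all bounded solutions reach agreement whenever one bounded agreeing solution exists, on every graph and for all linear passive couplings with an added positive static gain. No gain bound or convergence rate is assumed for the network.
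For a family of such systems that contains the integrator with cubic damping, the requirement holds if and only if every system is incrementally passive in the input--output sense.
For an arbitrary finite family, it forces incremental passivity on bounded sets of trajectories, up to a common scalar filter and an arbitrarily small shortage. The filter cannot be omitted.
For a class of minimum-phase systems of relative degree one, the filtered passivity index is the exact threshold at which agreement is lost.
When a necessary condition fails, some finite network has a periodic solution that does not reach agreement.
\end{abstract}

\section{Introduction}

Passivity is a standard hypothesis in the coordination of nonlinear systems (\cite{Arcak}, \cite{Stan}). Under time-varying disturbances its incremental form is used. Building on \cite{Pavlov}, B\"urger and De Persis \cite{BD} showed that incrementally passive nodes reach output agreement on every graph, provided that the controllers on the edges are incrementally passive and can generate the steady-state input. They also observed, from a sufficient condition for linear systems, that passivity seems to have a special place in this problem. Incremental passivity is, however, a severe restriction on a nonlinear system (\cite{SCF}). It is therefore important to know whether the problem demands it, or only the Lyapunov proof.

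The present paper shows that the problem demands it, in a sense made precise below. Existing converse passivity theorems do not answer the question. Those with linear time-invariant environments concern linear plants (\cite{Colgate}). Those for nonlinear plants use nonlinear or time-varying environments (\cite{Shamma}, \cite{Stramigioli}). The theorems of \cite{KvdS} assume one gain bound for all environments, and that paper names networks as a subject for future work. Here the plants are nonlinear, the couplings are linear and time-invariant, and the hypothesis is only that each network, taken separately, converges.

There are two difficulties. A nonlinear plant may absorb power at one frequency and release more at another, while a linear coupling cannot carry power between frequencies. A lack of passivity therefore need not be exploitable by the couplings, and sometimes it is not. Moreover, without a uniform bound on the networks there is no a priori bound on a multiplier that certifies their convergence.

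We obtain three results, all for plants that become contracting under proportional output feedback. A family of plants is said to have the \emph{agreement property} if the convergence asserted in \cite{BD} holds for its bounded solutions on all graphs, with linear passive couplings and with input disturbances and output references (Definition \ref{def.agree}).
First, a family that contains the node $\dot y=-|y|^2y+u$ has this property if and only if all its plants are incrementally passive (Theorem \ref{th.exact}). That node belongs to the class treated in \cite{BD}. Hence no non-passive plant of the type considered here can be added to the incrementally passive ones without losing the property.
Second, any finite family with the property is incrementally passive on bounded sets of trajectories, up to one scalar filter and an arbitrarily small shortage (Theorem \ref{th.filter}).
Third, for a class of minimum-phase plants of relative degree one, the amount of positive feedback that the property tolerates equals the filtered passivity index (Theorem \ref{th.threshold}).

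Section \ref{sec.problem} formulates the problem and constructs the networks on which all necessary conditions rest. Sections \ref{sec.exact}, \ref{sec.filter} and \ref{sec.threshold} contain the three theorems. Section \ref{sec.relation} compares them with the literature. The construction of the filter is given in the appendix.

\textbf{Notation:}
The incidence matrix of a graph is $B$, and $\bar B=B\otimes I_p$. A matrix $K$ is \emph{accretive} if $K+K^*\succeq0$, and strictly so if $K+K^*\succ0$. For a period $T$ we put $\omega_k=2\pi k/T$ and write $\hat\eta_k$ for the Fourier coefficients of a $T$-periodic signal $\eta$. The set $\mc B_R$ consists of the signals on $\R$ that are bounded by $R$ and Lipschitz with constant $R$, and $\mc B=\bigcup_R\mc B_R$. A \emph{filter} is a scalar real rational function $M$ such that $M$ and $M^{-1}$ are proper and stable. It acts causally on each component of a signal. The constants $C,c>0$ may change from line to line.

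\section{Problem formulation and necessary conditions}\label{sec.problem}

Let $\mc P$ be a family of plants
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x),\qquad u,y\in\R^p,
\end{equation}
with $f,h$ of class $C^2$. The state dimension may depend on the plant. We call a system $\dot\zeta=q(\zeta,r)$ \emph{contracting} if it is forward complete and there are $C,c>0$ such that any two solutions with the same input satisfy $|\zeta(t)-\zeta'(t)|\le Ce^{-c(t-s)}|\zeta(s)-\zeta'(s)|$ for $t\ge s$.

\begin{assumption}\label{a.contr}
For each plant there is a $\kappa>0$ such that $\dot x=f(x,r-\kappa h(x))$ is contracting. Any such $\kappa$ is called admissible.
\end{assumption}

This is a standing assumption. It prescribes no relative degree and does not require open-loop stability. Every minimal passive linear system satisfies it.

A \emph{network} consists of a finite connected graph, a plant of $\mc P$ at each node, and a coupling
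\begin{equation}\label{coupling}
\dot\xi_e=S_e\xi_e+H_e^Tv_e,\qquad \lambda_e=H_e\xi_e+\gamma_ev_e,\qquad S_e+S_e^T\preceq0,\quad\gamma_e>0,
\end{equation}
on each edge $e$. These are the linear instances of the controllers of \cite[Section 4]{BD}, with any positive static gain in place of the unit gain. A coupling is \emph{damped} if $S_e$ is Hurwitz. The stacked signals are interconnected by
\begin{equation}\label{interc}
u=\bar B\lambda+d,\qquad z=\bar B^T(y-b),\qquad v=-z.
\end{equation}
The disturbance $d$ and the reference $b$ are $C^1$ and bounded, with bounded derivatives.

\begin{definition}[Agreement property]\label{def.agree}
The family $\mc P$ has the agreement property if the following holds for every network and all $d,b$. If the closed loop has a bounded solution on $[0,\infty)$ with $z\equiv0$, then every bounded solution satisfies $\lim_{t\to\infty}z(t)=0$.
\end{definition}

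The existence of a solution with $z\equiv0$ is the necessary condition of \cite[Proposition 1]{BD}: the regulator equations are solvable and the couplings can generate the steady-state input. The definition asks that this condition suffice for convergence. It does not ask that all solutions be bounded, so the necessary conditions below also apply to the stronger requirement of \cite[Definition 1]{BD}.

\subsection{Steady-state responses}

\begin{lemma}\label{lem.steady}
Let $\dot\zeta=q(\zeta,r)$ be $C^2$ and contracting. Each bounded continuous input $r$ on $\R$ produces exactly one solution $\zeta_r$ that is bounded on $\R$. For inputs bounded by $R$, and with $C$ depending on $R$,
\begin{equation}\label{fading}
|\zeta_r(t)|\le C,\qquad |\zeta_r(t)-\zeta_{r'}(t)|\le C\int_0^\infty e^{-c\tau}|r(t-\tau)-r'(t-\tau)|\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(t,s,\cdot)$ be the flow for the input $r$. Its Jacobian satisfies $|\partial\varphi|\le Ce^{-c(t-s)}$. For any $C^1$ curve $\psi$,
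\[
\varphi(t,s,\psi(s))-\psi(t)=\int_s^t\partial\varphi(t,\sigma,\psi(\sigma))\,\bigl[q(\psi(\sigma),r(\sigma))-\dot\psi(\sigma)\bigr]d\sigma .
\]
Let $s\to-\infty$. The choice $\psi=0$ gives existence and the first bound, and $\psi=\zeta_{r'}$ gives the second. Uniqueness follows from contraction.
\end{proof}

Periodic inputs thus give periodic solutions. For a $C^2$ output map $a$, we call $\mc A(r)=a(\zeta_r,r)$ a \emph{steady-state operator}. By \eqref{fading}, $\zeta_{r+\theta\eta}-\zeta_r$ solves the variational equation up to a forcing of order $\theta^2$. Hence $\mc A$ is differentiable in the supremum norm, with derivative
\begin{equation}\label{lin}
(A_r\eta)(t)=J_r(t)\eta(t)+\int_0^\infty\Gamma_r(t,\tau)\eta(t-\tau)\,d\tau .
\end{equation}
Here $J_r(t)=\partial_ra(t)$ and $\Gamma_r(t,\tau)=\partial_\zeta a(t)\Psi(t,t-\tau)\partial_rq(t-\tau)$. The Jacobians are evaluated along $(\zeta_r,r)$, and $\Psi$ is the transition matrix of $\partial_\zeta q$.

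For a plant and an admissible gain, we write $\mc G$ for the steady-state operator from $r=u+\kappa y$ to $y$. Since $\dot y=\partial h(x)f(x,u)$, it maps bounded sets of continuous periodic signals continuously into bounded sets of $C^1$ signals.

\subsection{Necessary conditions}

Fix $T>0$ and a finite nonempty set $\Lambda\subset\{1,2,\ldots\}$. Let $\mc T_\Lambda$ be the space of real trigonometric polynomials with frequencies $\pm\omega_k$, $k\in\Lambda$. A \emph{test} consists of a plant, an admissible gain $\kappa$, a $T$-periodic $C^1$ signal $r$ and a signal $\alpha\in\mc T_\Lambda$. Its increments and its \emph{power vector} $\pi\in\R^\Lambda$ are
\[
\Delta y=\mc G(r+\alpha)-\mc G(r),\qquad\Delta u=\alpha-\kappa\Delta y,\qquad \pi_k=\re\,\widehat{\Delta y}_k^{\,*}\,\widehat{\Delta u}_k .
\]
The next result says that tests which together release power at every harmonic in $\Lambda$ can be wired so as to sustain each other.

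\begin{proposition}\label{prop.network}
Suppose the sum of the power vectors of finitely many tests is negative in every component. Then there are a network with damped couplings and $T$-periodic $d,b$ for which the closed loop has two $T$-periodic solutions, one with $z\equiv0$ and one with $z\not\equiv0$.
\end{proposition}

\begin{proof}
List each test twice, and index the list by $j=1,\ldots,n$. Let $\eta_k^j$ and $\upsilon_k^j$ be the $k$th coefficients of $\Delta y$ and $\Delta u$ in test $j$, and stack them into $\eta_k,\upsilon_k\in\C^{np}$. Then $\re\eta_k^*\upsilon_k<0$ for $k\in\Lambda$, so at least two of the $\eta_k^j$ are nonzero. Delaying test $j$ by $t_j$ multiplies its coefficients by $e^{-i\omega_kt_j}$ and preserves its power vector. After generic delays, the nonzero $\eta_k^j$ are pairwise linearly independent over $\R$, for each $k\in\Lambda$.

\emph{Step 1: one harmonic.} For a tuple $K$ of complex $p\times p$ matrices $K_j$ and $K_{jl}=K_{lj}$, define the grounded Laplacian
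\[
(L(K)\eta)^j=K_j\eta^j+\sum_{l\ne j}K_{jl}(\eta^j-\eta^l).
\]
Fix $k\in\Lambda$ and drop this index. We claim that $-\upsilon$ is an interior point of the convex cone $\{L(K)\eta:K\text{ accretive}\}$. Otherwise there is a $\Phi\ne0$ with $\re\Phi^*\upsilon\ge0$ and $\re\Phi^*L(K)\eta\ge0$ for all accretive tuples.

If $\re v^*\lambda>0$, the accretive matrix $\lambda\lambda^*/(\lambda^*v)$ maps $v$ to $\lambda$. Using one matrix of the tuple at a time, we find that $\Phi^j$ is a nonnegative multiple of $\eta^j$ if $\eta^j\ne0$, and that $\Phi^j-\Phi^l$ is a nonnegative multiple of $\eta^j-\eta^l$ if $\eta^j\neq\eta^l$. By independence, $\Phi^j=\sigma\eta^j$ with the same $\sigma\ge0$ for all nonzero $\eta^j$. If $\eta^j=0$, then $\Phi^j$ is a real multiple of each of two independent vectors, and so vanishes. Thus $\Phi=\sigma\eta$ with $\sigma>0$, contradicting $\re\eta^*\upsilon<0$.

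It follows that $K\mapsto L(K)\eta$ is onto. Since linear maps commute with taking relative interiors of convex sets, $-\upsilon=L(K^0)\eta$ for a strictly accretive tuple $K^0$. Correcting $K^0$ by a right inverse, we obtain for all $(\eta',g)$ near $(\eta,-\upsilon)$ a strictly accretive tuple $K$, continuous in $(\eta',g)$, with $L(K)\eta'=g$.

\emph{Step 2: the couplings.} For a strictly accretive matrix $K$, $\omega>0$ and $\delta>0$, consider
\[
\delta\bigl((s-i\omega)I+\delta K^{-1}\bigr)^{-1}+\delta\bigl((s+i\omega)I+\delta\overline K^{-1}\bigr)^{-1}.
\]
This is the transfer function of $\dot\chi=(i\omega I-\delta K^{-1})\chi+\sqrt\delta\,v$ with output $2\sqrt\delta\re\chi$. In the coordinates $\xi=\sqrt2(\re\chi,\operatorname{Im}\chi)$ it has the form of the dynamic part of \eqref{coupling}, with $S_e+S_e^T\prec0$. For $\omega=\omega_k$ its value is $K+O(\delta)$ at $i\omega_k$, and $O(\delta)$ at $i\omega_l$, uniformly in $l\ne\pm k$. For $\omega=0$ and real $K$, the first summand alone has these properties.

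Let $N\ge\max\Lambda$ and $\bar\kappa=\operatorname{diag}(\kappa_jI_p)$, and let strictly accretive tuples $K^{(k)}$, $k\in\Lambda$, be given. Summing such terms and the static gain $\delta$, we obtain a tuple $Q$ of damped couplings, continuous in the $K^{(k)}$, such that $L_k:=L(Q(i\omega_k))$ satisfies
\begin{equation}\label{values}
L_k=O(\delta)+\begin{cases}L(K^{(k)}),&k\in\Lambda,\\ \bar\kappa,&0\le k\le N,\ k\notin\Lambda,\\ 0,&k>N.\end{cases}
\end{equation}
For fixed $N$, the error is uniform in $k$ and on compact sets of strictly accretive tuples. Let $L$ be the real operator on periodic signals with multipliers $L_k$.

\emph{Step 3: all harmonics.} Stack the data $r,\alpha,\mc G$ of the tests. Let $\tau$ range over the closed ball of radius $\rho$ in the space of real continuous $T$-periodic signals, and let $\tau^\perp$ be $\tau$ with the harmonics $\pm\Lambda$ removed. Put
\[
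\Delta r=\alpha+\tau^\perp,\qquad\Delta y=\mc G(r+\Delta r)-\mc G(r),\qquad\Delta u=\Delta r-\bar\kappa\Delta y .
\]
Fix $\rho$ small. Then $\Delta y\ne0$, and Step 1 gives tuples $K^{(k)}$, continuous in $\tau$ and lying in a compact set of strictly accretive tuples, with
\[
L(K^{(k)})\widehat{\Delta y}_k=-\widehat{\Delta u}_k+\hat\tau_k,\qquad k\in\Lambda .
\]
Form $L$ from these tuples and define $\Theta(\tau)=\tau-\Delta u-L\Delta y$. The $k$th coefficient of $\Theta(\tau)$ is $(L(K^{(k)})-L_k)\widehat{\Delta y}_k$ for $k\in\Lambda$, and $(\bar\kappa-L_k)\widehat{\Delta y}_k$ for the other $k\ge0$.

The signals $\Delta y$ are bounded in $C^1$, so $\sum_k|\widehat{\Delta y}_k|\le C$ and $\sum_{|k|>N}|\widehat{\Delta y}_k|\le CN^{-1/2}$. By \eqref{values},
\[
\|\Theta(\tau)\|_\infty\le CN^{-1/2}+C_N\delta .
\]
Choose $N$ large and then $\delta$ small, so that $\Theta$ maps the ball into itself. The map is continuous. Its range is bounded in $H^1$, and hence relatively compact. By Schauder's theorem it has a fixed point, at which $\Delta u=-L\Delta y$. In particular $\Delta u$ is $C^1$.

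\emph{Step 4: the network.} Take nodes $1,\ldots,n$ and $1',\ldots,n'$, with the plant of test $j$ at both $j$ and $j'$. Join $j$ to $l$, and $j'$ to $l'$, by $Q_{jl}$. Join $j$ to $j'$ by $Q_j/2$. Let $(u^j,y^j)$ and $(\tilde u^j,\tilde y^j)$ be the periodic trajectories generated by $r^j$ and $r^j+\Delta r^j$, and set
\[
(d_j,b_j)=(u^j,y^j),\qquad(d_{j'},b_{j'})=(\tilde u^j,\tilde y^j).
\]
If $j$ follows the first trajectory, $j'$ follows the second, and the couplings are at rest, we have a solution with $z\equiv0$.

Now exchange the two trajectories for every $j$. Then $y-b$ equals $\Delta y$ on the unprimed nodes and $-\Delta y$ on the primed ones. In their periodic regime the couplings inject $-L\Delta y=\Delta u$ and $-\Delta u$, respectively. These are exactly the inputs that the exchange requires. We thus have a second periodic solution, and its relative output on the edge $jj'$ is $\pm2\Delta y^j$.
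\end{proof}

The signals $d,b$ in this network are functions of the state of a harmonic oscillator, so they are generated by an exosystem of the kind allowed in \cite{BD}. The regulator equations hold with zero steady-state flow. The failure is therefore not caused by a missing internal model.

\begin{corollary}\label{cor.weights}
Let $\mc P$ have the agreement property, at least for damped couplings. For every $T$ and $\Lambda$ there are weights $m_k\ge0$, not all zero, such that
\begin{equation}\label{weights}
\sum_{k\in\Lambda}m_k\pi_k\ge0\quad\text{for every test.}
\end{equation}
The inequality extends to continuous periodic $r$.
\end{corollary}

\begin{proof}
Suppose a positive combination of power vectors were negative in every component. Its coefficients could be taken rational, and then integer. Repeating the tests accordingly, Proposition \ref{prop.network} would contradict the agreement property. The convex cone generated by the power vectors is therefore disjoint from the open negative orthant, and a separating functional gives $m$. The extension follows from \eqref{fading}.
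\end{proof}

\subsection{Systems of relative degree one}

For the following plants the inequality \eqref{weights} can be expressed through the zero dynamics.

\begin{assumption}\label{a.normal}
The plant has the form
\begin{equation}\label{normal}
D\dot y=-a(\zeta,y)+u,\qquad\dot\zeta=q(\zeta,y),
\end{equation}
with constant $D=D^T\succ0$ and $a,q$ of class $C^2$. The Jacobians $\partial_\zeta a$ and $\partial_yq$ are bounded, $\partial_ya+\partial_ya^T\succeq-CI$, and $\partial_\zeta q+\partial_\zeta q^T\preceq-cI$. The state $\zeta$ may be absent.
\end{assumption}

Such a plant satisfies Assumption \ref{a.contr} for all large $\kappa$, as the metric $\operatorname{diag}(D,I)$ shows. The systems $\dot x=f_0(x)+Gu$, $y=G^Tx$ of \cite[Section 4]{BD} take the form \eqref{normal} with $D=(G^TG)^{-1}$; here the bounds replace the concavity assumed there. The $\zeta$-dynamics is contracting, so $\mc A(y)=a(\zeta_y,y)$ is a steady-state operator. Along trajectories bounded on $\R$ we have $u=D\dot y+\mc A(y)$.

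\begin{lemma}\label{lem.adm}
Let $m$ satisfy \eqref{weights}. For each plant of $\mc P$ that satisfies Assumption \ref{a.normal}, each $T$-periodic $y\in\mc B$ and each $\eta\in\mc T_\Lambda$,
\[
\sum_{k\in\Lambda}m_k\re\,\hat\eta_k^*\,\widehat{(A_y\eta)}_k\ge0 .
\]
\end{lemma}

\begin{proof}
By approximation, let $y$ be smooth. Apply \eqref{weights} with $r=D\dot y+\mc A(y)+\kappa y$ and $\alpha=\theta\kappa\eta$. As $\theta\to0$, the quotient $\Delta y/\theta$ tends to the periodic solution $\eta^\kappa$ of
\[
D\dot\eta^\kappa+A_y\eta^\kappa+\kappa\eta^\kappa=\kappa\eta,
\]
and $\Delta u/\theta\to D\dot\eta^\kappa+A_y\eta^\kappa$. Since $i\omega_kD$ is skew-Hermitian, the asserted inequality holds for $\eta^\kappa$. Multiplying the equation by $\eta^\kappa-\eta$ gives $(\kappa-\|A_y\|)\|\eta^\kappa-\eta\|\le\|D\dot\eta+A_y\eta\|$ in $L^2(0,T)$. The same $m$ serves all admissible gains, so we may let $\kappa\to\infty$.
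\end{proof}

\section{Output agreement and incremental passivity}\label{sec.exact}

A trajectory of \eqref{plant} on $\R$ has \emph{size} $R$ if $|x|\le R$ and $u\in\mc B_R$. The trajectories of finite size are exactly those generated by signals $r\in\mc B$.

\begin{definition}\label{def.pass}
A plant has indices $(\nu,\nu')$ for the filter $M$ and the size $R$ if
\begin{equation}\label{passive}
\int_0^t(M\Delta y)^T(M\Delta u)\,ds\ \ge\ \nu\int_0^t|M\Delta y|^2ds+\nu'\int_0^t|M\Delta u|^2ds,\qquad t\ge0,
\end{equation}
for the differences of any two trajectories of size $R$ that coincide on $(-\infty,0]$. It is \emph{incrementally passive} if it has indices $(0,0)$ for $M=1$ and every $R$.
\end{definition}

This is the input--output form of incremental passivity. It follows from the dissipation inequality of \cite[Definition 4]{BD} when the storage function vanishes on the diagonal. We first record that the usual passivity argument tolerates a filter.

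\begin{proposition}\label{prop.suff}
Suppose that for every $R$ there is a filter for which all plants of $\mc P$ have indices $(0,0)$. Then $\mc P$ has the agreement property.
\end{proposition}

\begin{proof}
Take two bounded solutions, one of them with $z\equiv0$. In both, the signals $r_j=u_j+\kappa_jy_j$ are bounded and Lipschitz. Extend them, and the difference $\Delta\xi$ of the coupling states, by zero on $(-\infty,-1]$ and linearly on $[-1,0]$. The extended signals generate plant trajectories of some size $R$. These coincide up to time $-1$, and they differ from the actual ones by exponentially decaying terms.

Let $\Delta u,\Delta y$ be their differences and put $\tilde v=-\bar B^T\Delta y$. With block diagonal $S,H,\gamma$,
\begin{equation}\label{loop}
\Delta\dot\xi=S\Delta\xi+H^T\tilde v+\varrho_1,\qquad\Delta u=\bar B(H\Delta\xi+\gamma\tilde v)+\varrho_2,
\end{equation}
where $\varrho_1,\varrho_2$ are bounded and integrable. Apply the filter $M$ belonging to $R$. It commutes with differentiation and with constant matrices, and it preserves boundedness and integrability. Differentiating $\frac12|M\Delta\xi|^2$ gives $\int_{-1}^t(M\tilde v)^THM\Delta\xi\ge-C$. Hence
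\begin{equation}\label{energy}
\int_{-1}^t(M\Delta y)^T(M\Delta u)\,ds\le C-\int_{-1}^t(M\tilde v)^T\gamma\,(M\tilde v)\,ds .
\end{equation}
The left side is nonnegative. Thus $M\tilde v$, $\tilde v$ and $z$ are square integrable. Since $\dot z$ is bounded, Barbalat's lemma gives $z\to0$.
\end{proof}

We call $\dot y=-|y|^2y+u$ the \emph{cubic node}. Its drift is the gradient of a concave function, so it is one of the incrementally passive systems of \cite[Example 2]{BD}. It satisfies Assumption \ref{a.normal}.

\begin{theorem}\label{th.exact}
Let $\mc P$ satisfy Assumption \ref{a.contr} and contain the cubic node. Then $\mc P$ has the agreement property if and only if every plant of $\mc P$ is incrementally passive.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{prop.suff} with $M=1$. For necessity, take $\Lambda=\{1,\ldots,N\}$ and let $m$ be given by Corollary \ref{cor.weights}. Apply Lemma \ref{lem.adm} to the cubic node, with $y=\phi(t)v$ and $\eta=\sum_kc_k\cos(\omega_kt)\,v$ for a unit vector $v$. This gives
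\[
\int_0^T\phi(t)^2\Bigl(\sum_km_kc_k\cos\omega_kt\Bigr)\Bigl(\sum_kc_k\cos\omega_kt\Bigr)dt\ge0
\]
for every smooth periodic $\phi$. Concentrating $\phi$ at $t=0$, we get $(\sum m_kc_k)(\sum c_k)\ge0$ for all real $c_k$. The two linear forms are thus proportional, and all $m_k$ are equal.

Now take any plant of $\mc P$. For a fixed trigonometric polynomial $\alpha$ of mean zero, let $N\to\infty$ in \eqref{weights}. Since $\widehat{\Delta u}_0=-\kappa\widehat{\Delta y}_0$, Parseval's identity yields
\begin{equation}\label{cyclic}
\int_0^T\Delta y^T\Delta u\,dt\ge-\frac\kappa T\Bigl|\int_0^T\Delta y\,dt\Bigr|^2 .
\end{equation}
By uniform approximation, \eqref{cyclic} holds for all continuous $T$-periodic $r$ and $\alpha$ with $\hat\alpha_0=0$.

Let $r,r'\in\mc B$ coincide on $(-\infty,0]$, and fix $t_1,\vartheta>0$. Let $\alpha$ equal $r'-r$ up to $t_1$, go linearly to zero at $t_1+\vartheta$, and vanish afterwards. Put $\Delta y=\mc G(r+\alpha)-\mc G(r)$ and $\Delta u=\alpha-\kappa\Delta y$. For large $T$, repeat $\alpha$ with period $T$. Replace $r$ by a continuous $T$-periodic signal with the same bound that equals $r$ on $[-T/4,T/4]$. By \eqref{fading}, the resulting increments converge pointwise to $\Delta y,\Delta u$ as $T\to\infty$, and they are bounded by $Ce^{-ct}$ on $[0,T]$. Subtracting the mean from the periodic $\alpha$ changes them uniformly by $O(1/T)$. Thus \eqref{cyclic} gives in the limit
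\[
\int_0^\infty\Delta y^T\Delta u\,dt\ge0 .
\]
After $t_1+\vartheta$ the integrand is $-\kappa|\Delta y|^2\le0$. Up to $t_1$ the increments are those of $r,r'$. Letting $\vartheta\to0$ proves \eqref{passive} at $t_1$, with $M=1$ and $\nu=\nu'=0$.
\end{proof}

\section{Output agreement for arbitrary finite families}\label{sec.filter}

We now drop the cubic node. In particular, all nodes may carry the same plant. The weights of Corollary \ref{cor.weights} then depend on $T$ and $\Lambda$. Some may vanish, and nothing yet bounds their ratios. The following proposition shows that they can nevertheless be replaced by a single filter.

\begin{proposition}\label{prop.filter}
Consider finitely many steady-state operators $\mc A$, with inputs and outputs of a common dimension. Suppose that for every $T$ and $\Lambda$ there are weights $m_k\ge0$, not all zero, such that
\begin{equation}\label{W}
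\sum_{k\in\Lambda}m_k\re\,\hat\eta_k^*\,\widehat{(A_r\eta)}_k\ge0
\end{equation}
for all the operators, all $T$-periodic $r\in\mc B$ and all $\eta\in\mc T_\Lambda$. Then for all $R,\varepsilon>0$ there is a filter $M$ such that
\[
\int_0^t\bigl(M(r'-r)\bigr)^TM\bigl(\mc A(r')-\mc A(r)\bigr)ds\ge-\varepsilon\int_0^t|M(r'-r)|^2ds,\qquad t\ge0,
\]
for all the operators and all $r,r'\in\mc B_R$ that coincide on $(-\infty,0]$.
\end{proposition}

The proof is in the appendix and rests on a dichotomy. Where the nonlinearity converts one frequency into another, the conversion bounds the ratio of their weights. Where it converts nothing, the operator acts as a linear time-invariant one, and the weights can be truncated at small cost.

Let $\mc P_\mu$ be the family of plants $\dot x=f(x,u+\mu h(x))$, $y=h(x)$. A positive $\mu$ is a positive feedback, and a negative $\mu$ is a leak.

\begin{theorem}\label{th.filter}
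Let $\mc P$ be finite and satisfy Assumption \ref{a.contr}. Consider the statements:
\begin{enumerate}
\item[(i)] for every $R$ there is a filter for which all plants have indices $(0,0)$;
\item[(ii)] $\mc P$ has the agreement property;
\item[(iii)] for all $R,\varepsilon>0$ there is a filter for which all plants have indices $(-\varepsilon,-\varepsilon)$;
\item[(iv)] for every $\mu>0$, the family $\mc P_{-\mu}$ has the agreement property for damped couplings.
\end{enumerate}
Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Leftrightarrow$ (iv).
\end{theorem}

\begin{proof}
The first implication is Proposition \ref{prop.suff}.

(ii) $\Rightarrow$ (iii). Fix an admissible gain for each plant. Define $\mc S(r)=r-2\kappa\mc G(r)$, which maps $u+\kappa y$ to $u-\kappa y$, and the steady-state operator
\[
\mc A(r_1,r_2)=\bigl(r_1,\ r_2-2\mc S(r_1)\bigr).
\]
Let $\eta_1,\eta_2\in\mc T_\Lambda$, and let $\beta$ be the derivative of $\mc S$ at $r_1$ in the direction $\eta_1$. We have $|u+\kappa y|^2-|u-\kappa y|^2=4\kappa\re y^*u$. So \eqref{weights}, with $\alpha=\theta\eta_1$ and $\theta\to0$, gives $\sum m_k|\hat\beta_k|^2\le\sum m_k|\hat\eta_{1,k}|^2$. The left side of \eqref{W} is therefore
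\[
\sum_{k\in\Lambda}m_k\bigl(|\hat\eta_{1,k}|^2-|\hat\beta_k|^2+|\hat\eta_{2,k}-\hat\beta_k|^2\bigr)\ge0 .
\]
For trajectories of size $R$, the pairs $(r_1,r_2)=(u+\kappa y,u-\kappa y)$ lie in some $\mc B_{R'}$ and satisfy $\mc A(r_1,r_2)=(r_1,-r_2)$. Proposition \ref{prop.filter} gives a filter with
\[
4\kappa\int_0^t(M\Delta y)^T(M\Delta u)\,ds\ge-2\varepsilon\int_0^t\bigl(|M\Delta u|^2+\kappa^2|M\Delta y|^2\bigr)ds .
\]
As $\varepsilon$ is arbitrary, (iii) follows. Only damped couplings were used.

(iv) $\Rightarrow$ (iii). For small $\mu>0$, the gains $\kappa-\mu$ are admissible for $\mc P_{-\mu}$. The previous paragraph gives (iii) for $\mc P_{-\mu}$, that is, with $\Delta u+\mu\Delta y$ in place of $\Delta u$. Taking $\mu$ and $\varepsilon$ small gives (iii) for $\mc P$.

(iii) $\Rightarrow$ (iv). Repeat the proof of Proposition \ref{prop.suff}. The leak adds $-\mu\Delta y$ to the right side of the second equation in \eqref{loop}, and $-\mu\int|M\Delta y|^2$ to the right side of \eqref{energy}. Since $S$ is Hurwitz, \eqref{loop} gives $\int_{-1}^t|M\Delta u|^2\le C_1\int_{-1}^t|M\Delta y|^2+C$, with $C_1$ independent of $M$. Choose $M$ from (iii) with $\varepsilon(1+C_1)\le\mu$. Then \eqref{passive} and \eqref{energy} again bound $\int|M\tilde v|^2$, and $z\to0$.
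\end{proof}

\section{The exact threshold for a class of nonlinear systems}\label{sec.threshold}

Under Assumption \ref{a.normal} no shortage in the input is needed. Define the \emph{filtered passivity index} $\nu^*$ of $\mc P$ as the supremum of the $\nu$ such that, for every $R$, all plants have indices $(\nu,0)$ for a common filter.

\begin{theorem}\label{th.threshold}
Let $\mc P$ be a finite family of plants that satisfy Assumption \ref{a.normal}. If $\mu<\nu^*$, then $\mc P_\mu$ has the agreement property. If $\mu>\nu^*$, it does not. In particular, the agreement property survives some positive feedback if and only if $\nu^*>0$.
\end{theorem}

\begin{proof}
The plants of $\mc P_\mu$ satisfy Assumption \ref{a.normal}, and their index is $\nu^*-\mu$. It suffices to treat $\mu=0$. If $\nu^*>0$, Proposition \ref{prop.suff} applies.

Conversely, assume the agreement property. By Corollary \ref{cor.weights} and Lemma \ref{lem.adm}, the operators $\mc A(y)=a(\zeta_y,y)$ satisfy \eqref{W}. The outputs of trajectories of size $R$ lie in some $\mc B_{R'}$. Moreover $\Delta u=D\Delta\dot y+\mc A(y')-\mc A(y)$, and
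\[
\int_0^t(M\Delta y)^TD\,M\Delta\dot y\,ds=\tfrac12(M\Delta y)(t)^TD\,(M\Delta y)(t)\ge0 .
\]
Proposition \ref{prop.filter} now gives indices $(-\varepsilon,0)$ for every $\varepsilon>0$. Hence $\nu^*\ge0$.
\end{proof}

\begin{example}[The filter is needed]
Let $p=1$ and let $\phi$ be smooth, with $\phi=0$ on $(-\infty,0]$ and $0<\phi'\le1$ on $(0,\infty)$. The plant
\[
\dot y=\zeta_2-\phi(y+\zeta_1)+u,\qquad\dot\zeta_1=-\zeta_1+y,\qquad\dot\zeta_2=-2\zeta_2+\phi(y+\zeta_1)
\]
satisfies Assumption \ref{a.normal}. For $M=(s+2)/(s+1)$ we have $My=y+\zeta_1$ and $Mu=\frac{d}{dt}My+\phi(My)$. The plant thus has indices $(0,0)$ for $M$, and it has the agreement property.

It is not incrementally passive. Let $My$ be a smooth bump that is positive on $(1,2)$ and zero elsewhere. Let $M\Delta y=\theta\psi$, with $\psi\ge0$ smooth and supported in $(0,5)$. Since $|M(i\omega)|^{-2}=1-3/(\omega^2+4)$,
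\[
\int_0^\infty\Delta y\,\Delta u\,dt=\theta^2\int_1^2\phi'(My)\,\psi(t)\Bigl(\psi(t)-\frac34\int e^{-2|t-s|}\psi(s)\,ds\Bigr)dt+O(\theta^3).
\]
This is negative for small $\theta$ if $\psi=1$ on $[1,2]$ and $\psi$ is large on $[3,4]$. So statement (iii) of Theorem \ref{th.filter} fails for $M=1$. This plant and the cubic node each have the agreement property, but by Theorem \ref{th.exact} the two together do not.
\end{example}

\begin{example}[Equilibria do not decide]
The plant
\[
\dot y=-y+2(y-\zeta)-2\sin(y-\zeta)+u,\qquad\dot\zeta=-\zeta+y
\]
satisfies Assumption \ref{a.normal}. Its linearization at every equilibrium has the strictly positive real transfer function $1/(s+1)$. However, $\partial_ya=-3$ where $y-\zeta=\pi$, and a large sinusoidal output reaches such a point. Step 1 of the appendix shows that \eqref{W} forces $\partial_ya\ge0$ along all trajectories of finite size. Hence this plant does not have the agreement property.
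\end{example}

\section{Relation to known results}\label{sec.relation}

\subsection{Converse theorems}

Colgate and Hogan \cite{Colgate} proved that a linear time-invariant plant must be passive if it is stable with all passive environments. Shamma \cite{Shamma} proved necessity of a small-gain condition for nonlinear plants with fading memory, against nonlinear time-varying perturbations. Stramigioli \cite{Stramigioli} builds, for a non-passive nonlinear plant, a passive system that extracts any prescribed amount of energy from it. Khong and van der Schaft \cite{KvdS} treat a class of linear plants and assume a common gain bound over all bounded passive environments. Converse results for integral quadratic constraints, again for linear plants, are in \cite{KK}.

In Theorems \ref{th.exact}--\ref{th.threshold} the only nonlinear elements are the given plants. The necessity proofs use only that no network has an agreeing and a disagreeing periodic solution at the same time.

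\subsection{Multipliers and replication}

Proposition \ref{prop.suff} is the argument of \cite[Theorem 1]{BD} combined with a classical multiplier (see \cite{MR}). Other sufficient conditions relax passivity through strong or adaptive couplings \cite{Kim}, through compensation between nodes and edges \cite{Su}, or through dynamic multipliers \cite{Gorbunov}. They restrict the couplings, so they do not conflict with our results.

Several ideas in the proofs have precedents. Multipliers are obtained by convex separation in \cite{MT}, and frequency-dependent scalings in \cite{PT}. That a multiplier test can become exact when a linear system is replicated is shown in \cite{BFT} and \cite{KS}. Passing from harmonic balance to a true periodic solution by a topological argument is the method of \cite{BF}. To the best of our knowledge, the networks of Proposition \ref{prop.network} and the construction of a filter without an a priori bound in Proposition \ref{prop.filter} are new.

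\section{Conclusions}

For plants that become contracting under output feedback, agreement of bounded solutions on all graphs and with all couplings \eqref{coupling} requires incremental passivity. The requirement is exact once the cubic node may be present. For other finite families it holds on bounded sets of trajectories, up to a common filter and an arbitrarily small shortage.

The results have limits. The counterexamples use output references, and their couplings are tuned to the plants, so a particular coupling may still synchronize non-passive plants. The filter may depend on $R$ and $\varepsilon$, and Theorem \ref{th.threshold} does not decide the case $\mu=\nu^*$. We obtain passivity in the input--output sense and do not construct the smooth regular storage functions that give boundedness of all solutions in \cite{BD}.

\appendix
\section{Appendix}

\subsection*{Proof of Proposition \ref{prop.filter}}

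Signals may now be complex. We write $e_\omega(t)=e^{i\omega t}$ and let functions of $\omega$ act as Fourier multipliers. Norms and inner products are those of $L^2(\R)$. Statements about all $r$ refer to all operators of the family.

\emph{Step 0: estimates.} For $r\in\mc B_R$, the Jacobians in \eqref{lin} are bounded and Lipschitz in $t$. Hence, with $C$ depending on $R$,
\begin{equation}\label{E1}
|J_r|+|\dot J_r|\le C,\qquad|\Gamma_r|+|\partial_t\Gamma_r|+|\partial_\tau\Gamma_r|\le Ce^{-c\tau}.
\end{equation}
In particular $\|A_r\|\le C$. An integration by parts shows that $(A_r-J_r)\frac d{dt}$ is bounded, so
\begin{equation}\label{E2}
\|(A_r-J_r)\eta\|\le C\Omega^{-1}\|\eta\|\quad\text{if $\eta$ has spectrum in }\{|\omega|\ge\Omega\}.
\end{equation}
Likewise, the symbol $Z_r(t,\omega)=J_r(t)+\int_0^\infty\Gamma_r(t,\tau)e^{-i\omega\tau}d\tau$ tends uniformly to $J_r(t)$ as $|\omega|\to\infty$. The adjoint $A_r^*$ has the form \eqref{lin} with time reversed and kernel $\Gamma_r(t+\tau,\tau)^T$, so it obeys the same estimates. For $r=0$ the operator is time-invariant, with symbol $Z_0(\omega)$.

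Let $r,r'\in\mc B_R$ agree on $[t-\ell,t]$. By \eqref{fading}, their Jacobians at a time $s$ of this interval differ by at most $Ce^{-c(s-t+\ell)}$. Variation of constants for $\Psi$ bounds the difference of the kernels by $Ce^{-c\ell}$ for $\tau\le\ell$. Using \eqref{E1} for $\tau>\ell$, we get
\begin{equation}\label{E3}
|J_r(t)-J_{r'}(t)|\le Ce^{-c\ell},\qquad|\Gamma_r(t,\tau)-\Gamma_{r'}(t,\tau)|\le Ce^{-c(\ell+\tau)/2}.
\end{equation}
Any $r\in\mc B_R$ agrees on $[-n,n]$ with a compactly supported signal $r_n\in\mc B_R$, and also with a periodic one. For either choice the coefficients converge pointwise, and $A_{r_n}\to A_r$ strongly.

For $T$-periodic $r$, the operator $A_r$ maps harmonic $l$ to harmonic $k$ through the matrix
\[
A_r(k,l)=\frac1T\int_0^Te^{-i(\omega_k-\omega_l)t}Z_r(t,\omega_l)\,dt .
\]
Put $m_{-k}=m_k$. Since $A_r$ is real, splitting $\eta$ into real and imaginary parts extends \eqref{W} to complex $\eta$ with harmonics in $\pm\Lambda$, the sum being taken over $\pm\Lambda$.

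\emph{Step 1: $Z_0(\omega)$ and $J_r(t)$ are accretive.} For $Z_0$, apply \eqref{W} to $r=0$ and a single harmonic, and use continuity at $\omega=0$.

Next let $r$ be periodic and $v$ a real vector. Let $g$ be an eigenvector of the matrix $(v^TA_r(k,l)v)_{N<k,l\le N+n}$, with eigenvalue $\sigma$. Apply \eqref{W} with $\Lambda=\{k:g_k\ne0\}$ and $\eta=\sum g_ke_{\omega_k}v$. This gives $\re\sigma\sum m_k|g_k|^2\ge0$, so $\re\sigma\ge0$. As $N\to\infty$, the matrix tends to the Hermitian Toeplitz matrix of order $n$ of the function $v^TJ_rv$. All these Toeplitz matrices are therefore positive semidefinite, and $v^TJ_rv\ge0$. By Step 0 this extends to all $r\in\mc B$.

\emph{Step 2: frequency conversion.} For compactly supported $r\in\mc B$, define
\[
X_r(\omega,\omega')=\int_\R e^{-i(\omega-\omega')t}\bigl(Z_r(t,\omega')-Z_0(\omega')\bigr)dt .
\]
The integrand vanishes before the support of $r$ begins. By \eqref{E3}, $X_r$ is real analytic on $\R^2$. Call $\omega'$ a \emph{source} if $X_r(\cdot,\omega')\not\equiv0$ for some $r$, and call $\omega$ a \emph{sink} if $X_r(\omega,\cdot)\not\equiv0$ for some $r$.

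Now $X_r(\cdot,\omega')$ is the Fourier transform of $(A_r-A_0)e_{\omega'}$, and $X_r(\omega,\cdot)^*$ is that of $(A_r-A_0)^*e_\omega$. With the approximation in Step 0, it follows that for all $r\in\mc B$
\begin{equation}\label{inert}
(A_r-A_0)e_\omega=0\ \text{ if $\omega$ is not a source},\qquad(A_r-A_0)^*e_\omega=0\ \text{ if $\omega$ is not a sink}.
\end{equation}
If all $X_r$ vanish, then $A_r=A_0$ for all $r$, and $M=1$ works by Step 1 and causality. Assume from now on that some $X_r$ is nonzero. By analyticity, the non-sources and non-sinks together with $0$ form a closed discrete set $F$. It is symmetric because the operators are real. Fix a nondegenerate compact interval $I\subset(0,\infty)\setminus F$.

\emph{Step 3: ratios of weights.} Let $U$ be a compact set of sinks and $U'$ a compact set of sources. We claim that there are $C$ and $T_0$ with the following property. If $T\ge T_0$, if $\Lambda$ contains all $k$ with $\omega_k\in I$, and if $m$ satisfies \eqref{W}, then
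\begin{equation}\label{ratio}
m_k\le Cm_l\qquad\text{for }k,l\in\pm\Lambda,\quad\omega_k\in U,\quad\omega_l\in U'.
\end{equation}

Suppose first that $X_r(\omega,\omega')\ne0$ and $\omega\ne\omega'$. After a time shift, $r$ is supported in $[0,\ell_0]$. Let $(\omega_k,\omega_l)$ lie in a small fixed neighborhood of $(\omega,\omega')$. For a large $\ell$, let $P$ be the least multiple of $2\pi/|\omega_k-\omega_l|$ that exceeds $\ell+\ell_0$, and let $n=\lfloor T/P\rfloor$. Let $\tilde r$ be the $T$-periodic signal made of copies of $r$ that start at $0,P,\ldots,(n-1)P$.

Since $k\ne l$, we may subtract $Z_0$ in the integral that defines $A_{\tilde r}(k,l)$. Split this integral at the starting times. At each of them the exponential equals one, so \eqref{E3} gives
\[
A_{\tilde r}(k,l)=\frac nT\Bigl(X_r(\omega_k,\omega_l)+O(e^{-c\ell/2})\Bigr).
\]
For a fixed large $\ell$ and all large $T$, we thus have $|A_{\tilde r}(k,l)|\ge c_0>0$, with $c_0$ independent of $T,k,l$. All blocks of $A_{\tilde r}$ are bounded by a constant $C$. Applying \eqref{W} to signals with the two harmonics $k,l$ yields
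\[
\bigl|m_kA_{\tilde r}(k,l)+m_lA_{\tilde r}(l,k)^*\bigr|\le2C\sqrt{m_km_l}.
\]
Hence $c_0m_k\le Cm_l+2C\sqrt{m_km_l}$, and so $m_k\le C'm_l$.

Now let $\omega$ be any sink and $\omega'$ any source. By analyticity there is an interior point $\omega''$ of $I$, different from both, with $X_{r_1}(\omega,\omega'')\ne0$ and $X_{r_2}(\omega'',\omega')\ne0$ for suitable $r_1,r_2$. Passing through a harmonic close to $\omega''$ gives \eqref{ratio} near $(\omega,\omega')$. A finite cover of $U\times U'$ proves the claim.

\emph{Step 4: a weight on the real line.} Let $U_n=\{|\omega|\le n,\ \operatorname{dist}(\omega,F)\ge1/n\}$, with $n$ so large that $I\subset U_n$. Choose periods $T_n\to\infty$ for which Step 3 applies to $U=U'=U_n$. Take weights for $\Lambda_n=\{k\ge1:\omega_k\in U_n\}$. By \eqref{ratio} they are all positive. Normalize one weight in $I$ to $1$, and view the weights as a step function of $\omega$.

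By \eqref{ratio}, these step functions are eventually bounded above and away from zero on each compact subset of $R_F:=\R\setminus F$. A subsequence converges weak-$*$ on all such subsets to an even function $m$. Sinks and sources form open sets, so \eqref{ratio} also shows that, almost everywhere,
\begin{equation}\label{bounds}
\begin{gathered}
m\text{ is bounded on each compact set of sinks},\\
1/m\text{ is bounded on each compact set of sources}.
\end{gathered}
\end{equation}
Let $\mc D$ be the dense subspace of $L^2$ of signals whose spectrum is a compact subset of $R_F$. We claim that
\begin{equation}\label{exact}
\re\ip{m\eta}{A_r\eta}\ge0,\qquad r\in\mc B,\ \eta\in\mc D .
\end{equation}
By density and Step 0, we may assume that $r$ has compact support and that the Fourier transform $\hat\eta$ is smooth. Let $r_n,\eta_n$ be the $T_n$-periodizations of $r,\eta$. The coefficients of $\eta_n$ are $\hat\eta(\omega_k)/T_n$, and for large $n$ they vanish outside $\pm\Lambda_n$. By \eqref{E1}, \eqref{E3} and the rapid decay of $\eta$, the restriction of $A_{r_n}\eta_n$ to $[-T_n/2,T_n/2]$ tends to $A_r\eta$ in $L^1$. The coefficients of $A_{r_n}\eta_n$ are thus $(\widehat{A_r\eta}(\omega_k)+o(1))/T_n$, uniformly in $k$. After multiplication by $T_n$, the sums \eqref{W} converge to the left side of \eqref{exact}.

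\emph{Step 5: frequencies that need no weight.} Fix $R$ and $\varepsilon$, and let $A=A_r$ with $r\in\mc B_R$. All choices below are independent of $r$. We show that there is a compact set $U'$ of sources such that
\begin{equation}\label{good}
\re\ip\eta{A\eta}\ge-\varepsilon\|\eta\|^2\quad\text{whenever $\hat\eta$ vanishes on }U' .
\end{equation}
Obtain $U'$ from $[-\Omega,\Omega]$ by removing disjoint open intervals of radius $\delta\le1$ around its finitely many non-sources. Split $\eta=\eta_\infty+\eta_\circ$, where $\eta_\infty$ has spectrum outside $[-\Omega,\Omega]$. The signal $\eta_\circ$ is a finite orthogonal sum of terms $e_\omega g$, where $\omega$ is a non-source and $g$ has spectrum in $[-\delta,\delta]$. By \eqref{inert},
\[
\bigl((A-A_0)e_\omega g\bigr)(t)=\int_0^\infty(\Gamma_r-\Gamma_0)(t,\tau)\,e_\omega(t-\tau)\bigl(g(t-\tau)-g(t)\bigr)d\tau .
\]
This has norm at most $C\delta\|g\|$, because $\|g(\cdot-\tau)-g\|\le\delta\tau\|g\|$. With \eqref{E2} and Step 1 we obtain
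\[
\re\ip\eta{A\eta}\ge\re\ip{\eta_\circ}{J_r\eta_\infty}-(C\Omega^{-1}+C_\Omega\delta)\|\eta\|^2 .
\]
If $J_r$ is constant in time for every $r\in\mc B$, the first term on the right is zero. Otherwise $J_{r'}(t)\ne J_0$ for some $r'$ and $t$. Then $Z_{r'}(t,\omega)\ne Z_0(\omega)$ for large $|\omega|$, and by \eqref{inert} the non-sources form a bounded set. In that case $\|\frac d{dt}(J_r^T\eta_\circ)\|\le C\|\eta_\circ\|$ with $C$ independent of $\Omega$, so the first term is at most $C\Omega^{-1}\|\eta\|^2$ in modulus. Choosing $\Omega$ large and then $\delta$ small proves \eqref{good}.

The same argument for $A^*$ gives \eqref{good} with a compact set $U$ of sinks in place of $U'$. Let $\Pi_V$ be the spectral projection onto $V\in\{U,U'\}$. Since $\|A\|\le C$, Young's inequality gives a constant $C_1$ with
\begin{equation}\label{garding}
\re\ip\eta{A\eta}\ge-2\varepsilon\|\eta\|^2-C_1\|\Pi_V\eta\|^2,\qquad\eta\in L^2,\quad V\in\{U,U'\}.
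\end{equation}

\emph{Step 6: truncating the weight.} Say that a weight $w$ has \emph{defect} $\sigma$ if $\re\ip{w\eta}{A\eta}\ge-\sigma\ip{w\eta}\eta$ for all $\eta\in\mc D$ and $r\in\mc B_R$. By \eqref{bounds}, there is an $a_1>0$ with $a_1C_1\le\varepsilon m$ on $U'$. Adding $a_1$ times \eqref{garding} to \eqref{exact} shows that $w_1=m+a_1$ has defect $2\varepsilon$. With $\psi=w_1\eta$ this reads
\[
\re\ip\psi{Aw_1^{-1}\psi}\ge-2\varepsilon\ip\psi{w_1^{-1}\psi},\qquad\psi\in\mc D .
\]
By \eqref{bounds} again, there is an $a_2>0$ with $a_2C_1\le\varepsilon w_1^{-1}$ on $U$. Adding $a_2$ times \eqref{garding}, applied to $\psi$, gives
\[
\re\ip\psi{A(w_1^{-1}+a_2)\psi}\ge-3\varepsilon\ip\psi{(w_1^{-1}+a_2)\psi}.
\]
Thus $w_2=(w_1^{-1}+a_2)^{-1}$ has defect $3\varepsilon$. It lies between $(a_1^{-1}+a_2)^{-1}$ and $a_2^{-1}$, so its defect inequality extends to all of $L^2$.

\emph{Step 7: a rational weight.} The weights below have fixed positive upper and lower bounds. A small error in operator norm therefore changes the defect only slightly.

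First, \eqref{E1} gives $\|e_{-\theta}Ae_\theta-A\|\le C|\theta|$. Hence the translates $w_2(\cdot+\theta)$ have defect $4\varepsilon$ for small $|\theta|$. Averaging them against a smooth even kernel gives a continuous even weight $w_3$ with the same defect.

Next, choose smooth even real functions with $\chi_1^2+\chi_2^2=1$, where $\chi_2=0$ on $[-1,1]$ and $\chi_2=1$ outside $[-2,2]$, and dilate them by $\Omega$. By \eqref{E1}, the commutator of $A$ with a time shift by $s$ has norm at most $C|s|$. Writing $\chi_1$ and $1-\chi_2$ as integrals of shifts gives $\|[\chi_j,A]\|\le C/\Omega$. For $w_4=\chi_1^2w_3+\chi_2^2$ it follows that
\[
\re\ip{w_4\eta}{A\eta}\ge\re\ip{w_3\chi_1\eta}{A\chi_1\eta}+\re\ip{\chi_2\eta}{A\chi_2\eta}-C\Omega^{-1}\|\eta\|^2 .
\]
The second term on the right is at least $-C\Omega^{-1}\|\eta\|^2$, by \eqref{E2} and Step 1. For large $\Omega$, the weight $w_4$ therefore has defect $5\varepsilon$. It is even, continuous and positive, and it equals $1$ for large $|\omega|$. By the Weierstrass theorem it is a uniform limit of polynomials in $1/(1+\omega^2)$ that are positive on $[0,1]$. A close approximation has defect $6\varepsilon$, and spectral factorization writes it as $|M(i\omega)|^2$ for a filter $M$.

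\emph{Step 8: finite increments.} We have shown that $MA_rM^{-1}+6\varepsilon I$ is accretive on $L^2$ for all $r\in\mc B_R$. The set $\mc B_R$ is convex, and
\[
\mc A(r')-\mc A(r)=\bar A(r'-r),\qquad\bar A=\int_0^1A_{r+\theta(r'-r)}\,d\theta .
\]
The operator $M\bar AM^{-1}+6\varepsilon I$ is causal and accretive. Applying it to the truncation of $M(r'-r)$ at time $t$ gives the assertion with $6\varepsilon$ in place of $\varepsilon$. \qed

\end{document}
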